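# ESTIMATION OF A FUNCTION AT AN ISOLATED KINK OR JUMP VIA LOCAL POLYNOMIAL FIT WITH AN ADAPTIVE CHOICE OF SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (1998) showed that a regression function whose $k$th derivative jumps at an unknown point can be estimated as well as if that point were known, except in a neighborhood of length of order $(n^{-1}\log n)^{1/(2k+1)}$. We show when this neighborhood can be removed. Consider an equidistant design, sub-Gaussian errors of known scale, and a $C^{k-1}$ function, $k\ge1$, with at most $K$ well separated change-points between pieces of Hölder smoothness $\beta>k$. Our estimator attains the rate $(n^{-1}\log n)^{\beta/(2\beta+1)}$ uniformly, change-points included, if $\beta\le2k$ or if the jumps exceed a constant multiple of $(n^{-1}\log n)^{k/(4k+1)}$. For Gaussian errors and $\beta>2k$, this critical size is of the exact order. With no restriction on the sizes, the minimax rate has the additional term $(n^{-1}\log 2K)^{2k/(4k+1)}$. The same estimator attains this rate, using neither $k$ nor $K$ and only an upper bound on $\beta$. Near a jump of the function itself, if the two branches stay apart, its excess risk decays exponentially in the distance to the jump, with the best possible exponent.

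*Key words and phrases.* Change-point, kink, local polynomial fit, pointwise adaptive estimation, uniform norm.

## 1. Introduction

A smoothing method is least reliable close to an abrupt change in the curve, which is often the place of main interest. We study the accuracy attainable there in the model

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

A point $\tau$ is a *kink of order* $k\ge1$ if $f,\dots,f^{(k-1)}$ are continuous at $\tau$ and $f^{(k)}$ jumps there.

One line of work treats change-points through spatial adaptation; see Goldenshluger and Nemirovski (1997), Lepski, Mammen and Spokoiny (1997) and, recently, Chatterjee (2024) and Chatterjee, Goswami and Mukherjee (2024). The pointwise rates in these papers are governed by the smoothness of $f$ around the point. At a kink of order $k$ this gives $n^{-k/(2k+1)}$, up to logarithms, however smooth the two pieces are. Spokoiny (1998, Theorems 3.2 and 4.2) used asymmetric windows to recover the accuracy of the smooth piece. For a jump of size $b$ in $f^{(k)}$, $k\ge0$, his result holds at distance at least

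$$h_0\asymp\big(\sigma^2b^{-2}n^{-1}\log n\big)^{1/(2k+1)} \tag{1.2}$$

from the change-point.

A second line of work estimates the location. For jumps see Korostelev (1987) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023). For kinks see Müller (1992), Goldenshluger, Tsybakov and Zeevi (2006) and Yu, Chatterjee and Xu (2022). Continuity is known to help in parametric segmented regression [Feder (1975)]. Chen (2021) obtains this gain at each fixed parameter without knowing whether the change is a jump or a kink. For free-knot splines under global quadratic loss, continuity affects only logarithmic factors [Shen, Han and Han (2020)].

The closest precedent for our results is in numerical analysis. Harten (1989) locates a corner by intersecting two extrapolated polynomials. For noiseless data and $k=1$, Aràndiga, Cohen, Donat and Dyn (2005) show that this gives full order of approximation below a critical mesh size, and second order in general.

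Our purpose is to describe what happens inside the neighborhood (1.2). For the equidistant design and isolated change-points, one estimator has the following properties.

1. At a kink above a critical size, Spokoiny's bound holds at every point, so that $h_0$ is replaced by zero (Theorem 4.1). We find the order of the critical size (Theorem 4.2).
2. For kinks of arbitrary size the estimator is rate optimal in the uniform norm. Up to logarithms, which we also determine, the effective smoothness is $\min(\beta,2k)$ instead of $k$ (Theorem 4.2).
3. At distance $d$ from a step of height $b$, the excess $p$th moment of the error is of order at most $|b|^p\exp\{-(nd-1)b^2/(4\sigma^2)\}$ (Theorem 3.3). For bounded $b/\sigma$, no estimator improves on this order throughout a range of distances (Theorem 4.3).

The lower bounds are for Gaussian errors. Items 1 and 2 are the main contribution. Concerning item 3, optimal exponents at one prescribed distance belong to the large deviation theory of change-point estimation; see Korostelev (1997) and Puhalskii and Spokoiny (1998). The addition here is a single rule for all distances, with estimated branches and the loss of only a constant factor.

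Section 2 defines the estimator. Section 3 gives nonasymptotic bounds for locally regular designs, and Section 4 treats the equidistant design. The proofs are in Section 5.

### 1.1. The model assumptions

The design $X_1<\dots<X_n$, $n\ge2$, is nonrandom. The errors are independent and satisfy $\mathbf E e^{u\xi_i}\le e^{u^2\sigma^2/2}$ for all real $u$. By *Gaussian errors* we mean $\xi_i\sim\mathscr N(0,\sigma^2)$. As in Spokoiny (1998), $\sigma$ and a bound $f_0$ on $|f|$ are known. For a fixed $p\ge1$, the risk at $x_0$ is

$$\mathscr R(x_0)=\big(\mathbf E_f|\hat f(x_0)-f(x_0)|^p\big)^{1/p}.$$

We fix an integer $m\ge1$, and "polynomial" always means polynomial of degree less than $m$. The procedure also uses a design constant $\kappa\ge1$, which for the equidistant design depends only on $m$. Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on $m,p,\kappa$.

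## 2. Estimation procedure

### 2.1. Preliminaries

Near an isolated change-point, $f$ is smooth on at least one side of $x_0$. The task is to choose that side. We fit two polynomial branches and list the knots compatible with them. We give priority to the knots at which the branches join most smoothly, and break ties by a modified least squares criterion.

For an interval $J$, let $N_J$ be the number of design points in $J$, and let $\sum_J$ denote summation over them. Put

$$\|v\|_J^2=\sum_Jv(X_i)^2,\qquad |v|_J=\sup_{x\in J}|v(x)|,\qquad I(s,t)=[s\wedge t,\,s\vee t).$$

Let $\Pi_J$ be the orthogonal projector of $R^{N_J}$ onto the polynomials, and set

$$\lambda=\sigma\{8(p+2)\log n+13m\}^{1/2}.$$

A function $v$ is *accepted on $U$ at level $l$* if $\|\Pi_J(Y-v)\|_J\le l$ for all intervals $J\subseteq U$. Residual tests of this kind go back to Nemirovski (1985) and Spokoiny (1998).

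A *broken polynomial* with branches $P_-,P_+$ and knot $t$ equals $P_-(x)$ for $x<t$ and $P_+(x)$ for $x\ge t$.

### 2.2. A preliminary fit

Consider the windows $[x_0-h,x_0+h]$ on which some broken polynomial is accepted at level $2\lambda$. Choose one with the most design points. Let $\hat g$ be a broken polynomial accepted there, with branches $\hat P_\pm$ and knot $\tilde t\in R$.

Write $\hat Q=\hat P_+-\hat P_-$, and let $\hat g_t$ have the same branches and the knot $t$. The candidate knots form the set

$$T=\{t\in[-\infty,\infty]:\ \|\hat Q\|_{I(t,\tilde t)}\le8\kappa\lambda\}.$$

### 2.3. A data-driven choice of side

For finite $t$, define the *flatness* $\hat k(t)$ as the largest $k\in\{0,\dots,m\}$ such that

$$\frac{|\hat Q^{(j)}(t)|}{j!}\,|x_0-t|^j\le\frac{|\hat Q(x_0)|}{4m}\qquad\text{for all }0\le j<k. \tag{2.1}$$

Put $\hat k(\pm\infty)=m+1$. Among the points of $T$ with maximal flatness, let $\hat t$ minimize

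$$\Gamma(t)=\sum_{i=1}^n\{Y_i-\hat g_t(X_i)\}^2-\tfrac12\|\hat Q\|^2_{I(t,x_0)}. \tag{2.2}$$

The minimum exists because $\Gamma$ takes finitely many values. Note that the second term rewards knots far from $x_0$.

If $\hat t\le x_0$, we select the right side: the branch $\hat P=\hat P_+$ and the windows $[x_0,x_0+h]$, $h>0$. Otherwise we select the left side: the branch $\hat P=\hat P_-$ and the windows $[x_0-h,x_0)$.

### 2.4. The final fit

Among the selected one-sided windows on which some polynomial is accepted at level $10\kappa\lambda$, take one with the most design points. Let $\check P$ be a polynomial accepted there, with $\check P=\hat P$ whenever $\hat P$ qualifies. The estimate $\hat f(x_0)$ is $\check P(x_0)$ truncated to $[-f_0,f_0]$.

All choices can be made by a rule that is semialgebraic in $(x_0,Y)$, which settles measurability.

## 3. Main results

Call $U=[x_0-h,x_0+h]$ *regular* if there are points

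$$x_0-h=a_{-3}<\dots<a_0=x_0<\dots<a_3=x_0+h$$

such that each of the six *blocks* $V=[a_j,a_{j+1})$ satisfies

$$|P|_U\le\kappa N_U^{-1/2}\|P\|_V\qquad\text{for all polynomials }P. \tag{3.1}$$

Call $U$ a *boundary window* if it contains all design points on one side of $x_0$ and (3.1) holds for the three blocks on the other side. Put

$$\psi=\psi_U=\lambda N_U^{-1/2}\asymp(\sigma^2N_U^{-1}\log n)^{1/2}.$$

This is the order of accuracy in Spokoiny's theorems.

A broken polynomial $g$ with branches $P_\pm$ and knot $\tau\in U$ *fits $f$ on $U$* if $|f-g|\le\psi$ at $x_0$ and at the design points of $U$. No smoothness is required outside $U$. Let $P_0$ be the branch that $g$ uses at $x_0$, and set

$$Q=P_+-P_-,\qquad q=|Q(x_0)|,\qquad Z=\{t\in U:\|Q\|_{I(\tau,t)}\le24\kappa\lambda\}.$$

The interval $Z$ is the analogue of the neighborhood (1.2).

### 3.1. The regular case

THEOREM 3.1. *If $U$ is regular and $g$ fits $f$ on $U$, then*

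$$\mathscr R(x_0)\le C\psi+q\,\mathbf 1(x_0\in Z)+2f_0/n.$$

*In particular, if $g$ is a polynomial or $x_0\notin Z$, then*

$$\mathscr R(x_0)\le C\psi+2f_0/n. \tag{3.2}$$

*The bound* (3.2) *also holds if $U$ is a boundary window on which a polynomial fits $f$.*

### 3.2. Estimation near a change-point

In this subsection $U$ is regular and $g$ fits $f$ on $U$. We begin with a continuous change.

THEOREM 3.2. *Suppose that $Q(\tau)=0$, and that $|Q(t)|\ge q/3$ for all $t\in Z$ such that $x_0$ lies between $\tau$ and $t$. Then* (3.2) *holds.*

DISCUSSION 3.1. If $|Q|$ grows with the distance from $\tau$ on each side within $Z$, the condition holds wherever $x_0$ is situated. Thus no lower bound on $|x_0-\tau|$ is needed.

For a jump, distance is measured by

$$\mathscr E=\sigma^{-2}\|Q\|^2_{I(\tau,x_0)}.$$

THEOREM 3.3. *If $|Q|\ge q/3$ on $Z$, then*

$$\mathscr R(x_0)\le C\big(\psi+q\,e^{-\mathscr E/(4p)}\big)+2f_0/n.$$

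The piece containing $x_0$ may be much longer or smoother than its neighbor. Let $W=[x_0,x_0+h']$ if $\tau\le x_0$, and $W=[x_0-h',x_0)$ otherwise. Put $\psi_W=\lambda N_W^{-1/2}$. Call $W$ *admissible* if some polynomial is within $\psi_W$ of $f$ at $x_0$ and at the design points of $W$, and if $|P(x_0)|\le\kappa N_W^{-1/2}\|P\|_W$ for all polynomials $P$.

THEOREM 3.4. *Let $W$ be admissible and $\|g-P_0\|_U>19\kappa^2\lambda$. Suppose that either $x_0\notin Z$, or the conditions of Theorem* 3.2 *hold and $q\ge C_0\psi$. Then $\mathscr R(x_0)\le C\psi_W+2f_0/n$.*

DISCUSSION 3.2. The case $x_0\notin Z$ is the counterpart of Theorem 3.2 of Spokoiny (1998): the change must be detectable and $x_0$ must lie outside its neighborhood. For general designs his hypotheses are formulated differently, and we do not claim that they imply ours.

## 4. The case of an equidistant design

Let $X_i=i/n$ and $x_0\in[0,1]$. By Lemma 5.1 below we can fix $\kappa=\kappa(m)$ with the following property. Every window with $3(m+1)/n\le h\le1/2$ is regular if it lies in $[0,1]$, and is a boundary window otherwise.

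Let $U\subseteq[0,1]$ be such a window, and let $g$ fit $f$ on $U$. If $b=Q^{(k)}(\tau)/k!\ne0$, then Lemma 5.1 and (5.2) show that $Z$ lies within distance

$$h_0=C\{\lambda^2/(nb^2)\}^{1/(2k+1)}+(m+1)/n$$

of $\tau$. So Theorem 3.1 recovers the radius (1.2). To go inside it, put

$$M_j=\sup_{|x-\tau|\le2h}|Q^{(j)}(x)|,\qquad \rho_j(v)=M_j^{1/(2j+1)}(v/n)^{j/(2j+1)}+M_jn^{-j}.$$

THEOREM 4.1. *Let $U$ and $g$ be as above and $1\le k<m$. Suppose that $Q(\tau)=\dots=Q^{(k-1)}(\tau)=0$, and put $b=Q^{(k)}(\tau)/k!$. The following hold whatever the distance between $x_0$ and $\tau$.*

(i) *If $b^2\ge C_1M_{2k}\,\rho_{2k}(\lambda^2)$, then*

$$\mathscr R(x_0)\le C\Big(\frac{\sigma^2\log n}{nh}\Big)^{1/2}+\frac{2f_0}n .$$

*The condition is void if $Q$ has degree less than $2k$.*

(ii) *For every $b$,*

$$\mathscr R(x_0)\le C\Big\{\Big(\frac{\sigma^2\log n}{nh}\Big)^{1/2}+\rho_{2k}(\sigma^2)+\rho_{2k+1}(\lambda^2)\Big\}+\frac{2f_0}n .$$

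We next show that the condition in (i) and the term $\rho_{2k}$ in (ii) are of the right order. Let $1\le k<\beta\le m$, $r=\lceil\beta\rceil-1$ and $0<L\le f_0$. Put

$$h_n=(n^{-1}\log n)^{1/(2\beta+1)},\qquad b_n=(n^{-1}\log n)^{k/(4k+1)}.$$

For an integer $1\le K\le1/(4h_n)$, let $\mathscr F$ consist of the functions $f\in C^{k-1}[0,1]$ with the following properties:

- At most $K$ knots cut $[0,1]$ into intervals of length at least $h_n$.
- On each of these intervals, $f,\dots,f^{(r)}$ are bounded by $L$, and $|f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{\beta-r}$.

Let $\mathscr F(A)$ be the subclass in which $f^{(k)}$ jumps by at least $Ab_n$ in absolute value at each knot. For an estimator $\tilde f$ and a class $\mathscr G$, write

$$\mathscr R_\infty(\tilde f,\mathscr G)=\sup_{f\in\mathscr G}\big(\mathbf E_f|\tilde f-f|_{[0,1]}^p\big)^{1/p}.$$

THEOREM 4.2. *The following hold for $n\ge n_0$. Here $n_0$ and all constants may depend on $\beta,L,m,p,\sigma,f_0$, but not on $K$.*

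(i) *We have $\mathscr R_\infty(\hat f,\mathscr F)\le Cr_n$, where*

$$r_n=\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)}+\Big(\frac{\log2K}n\Big)^{2k/(4k+1)}.$$

*For Gaussian errors, $\mathscr R_\infty(\tilde f,\mathscr F)\ge cr_n$ for every estimator $\tilde f$.*

(ii) *There is $A_1$ such that $\mathscr R_\infty(\hat f,\mathscr F(A_1))\le C(n^{-1}\log n)^{\beta/(2\beta+1)}$.*

(iii) *If $\beta>2k$ and the errors are Gaussian, there are $A_0,\gamma>0$ such that, for every estimator $\tilde f$,*

$$\mathscr R_\infty(\tilde f,\mathscr F(A_0))\ge n^\gamma(n^{-1}\log n)^{\beta/(2\beta+1)}.$$

DISCUSSION 4.1. Take a continuous function with one corner, so that $k=K=1$. For $\beta\le2$ the unknown corner costs nothing in rate. For $\beta>2$ it costs nothing once the change of slope exceeds $A_1(n^{-1}\log n)^{1/5}$, and the worst case over all sizes is exactly of order $n^{-2/5}$. By comparison, (1.2) excludes an interval of length of order at least $(n^{-1}\log n)^{1/3}$, and bounds based on local smoothness give the rate $n^{-1/3}$ at the corner.

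We finish with jumps. For the step function $f_\tau(x)=b\,\mathbf 1(x\ge\tau)$, the quantity $\mathscr E$ equals $\mathscr E_\tau=b^2N_{I(\tau,x_0)}/\sigma^2$.

THEOREM 4.3. *Let the errors be Gaussian, $0<|b|\le B\sigma$ and $0<\eta\le1$. There are $c(B)>0$ and $S_0(B,\eta)$ with the following property. Let $S\ge S_0$, and let more than $2S\sigma^2/b^2$ design points lie on each side of $x_0$. Then for every estimator $\tilde f$ there is $\tau$ with $S\le\mathscr E_\tau\le(1+\eta)S$ and*

$$\big(\mathbf E_{f_\tau}|\tilde f(x_0)-f_\tau(x_0)|^p\big)^{1/p}\ge c(B)\,|b|\,e^{-\mathscr E_\tau/(4p)}.$$

DISCUSSION 4.2. Let $\sigma$ and $b=Q(\tau)\neq0$ be fixed, let $M_1$ be bounded, and let $\psi\to0$ as $n\to\infty$. Then $Q=b+o(1)$ on $Z$. For any $\epsilon>0$ and large $n$, Theorems 3.1 and 3.3 give (3.2) whenever

$$|x_0-\tau|\ge(4p+\epsilon)\,\frac{\sigma^2\log(|b|/\psi)}{nb^2}.$$

By Theorem 4.3, no estimator achieves this with a number smaller than $4p$.

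## 5. Proofs

### 5.1. Some technical results

We use two standard facts. For nonrandom $c_i$ and any fixed ordering of the indices, the maximal inequality for nonnegative supermartingales gives

$$\mathbf P\Big(\max_j\sum_{i\le j}(c_i\xi_i-c_i^2/2)\ge\sigma^2z\Big)\le e^{-z}. \tag{5.1}$$

For a polynomial $P$ and an interval $J$ of length $l$, equivalence of norms and scaling give

$$l^j|P^{(j)}|_J\le C|P|_J. \tag{5.2}$$

Let $\mathscr A$ be the event that $\|\Pi_J\xi\|_J\le\lambda$ for all intervals $J$. There are at most $n^2$ projectors to consider. The unit sphere in the range of each has a $1/2$-net with at most $5^m$ points. Hence

$$\mathbf P(\mathscr A^c)\le n^25^me^{-\lambda^2/(8\sigma^2)}\le n^{-p}.$$

This event does not depend on $x_0$.

Let $U$ be regular and let $g$ fit $f$ on $U$. Put $H=[x_0,x_0+h]$ if $\tau\le x_0$, and $H=[x_0-h,x_0)$ otherwise. Then $g=P_0$ on $H$. Call the selected side *correct* if it is the side of $H$, and *wrong* otherwise. Write $D=|\hat f(x_0)-f(x_0)|$, and note that truncation does not increase the error.

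PROPOSITION 5.1. *On $\mathscr A$, at least one of the following holds.*

(a) *The side is correct, $D\le C\psi$, and $D\le C\psi_W$ for every admissible $W$.*

(b) *$D\le C\psi$ and $\|g-P_0\|_U\le19\kappa^2\lambda$.*

(c) *The side is wrong, $D\le q+C\psi$, and*

$$|\hat P_\pm-P_\pm|_U\le4\kappa\psi,\qquad\tau\in T,\qquad\hat t\in Z. \tag{5.3}$$

PROOF. Suppose the side is correct and $W$ is admissible. The polynomial $P$ that approximates $f$ on $W$ is accepted there at level $2\lambda$. By maximality, $\check P$ is accepted on $W$ at level $10\kappa\lambda$. Thus $\|\check P-P\|_W\le12\kappa\lambda$ and $D\le13\kappa^2\psi_W$. The same argument with $H$ and $P_0$, using (3.1) on a block of $H$, gives $D\le13\kappa^2\psi$. This is (a).

Now suppose the side is wrong. Since $g$ is accepted on $U$ at level $2\lambda$, so is $\hat g$. Therefore

$$\|\hat g-g\|_J\le4\lambda\quad\text{on each interval }J\subseteq U\text{ where both are polynomials}. \tag{5.4}$$

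If $J$ is a block, the two branches concerned differ by at most $4\kappa\psi$ on $U$. The two knots cut $U$ into at most three intervals, so $\|\hat g-g\|_U\le7\lambda$. Since $\hat t\in T$,

$$|\hat Q|_U\le8\kappa^2\psi\quad\text{if }I(\tilde t,\hat t)\text{ contains a block}. \tag{5.5}$$

Also $\|\hat g_{\hat t}-\hat g\|_U\le8\kappa\lambda$. Hence $\hat P$ is accepted at level $10\kappa\lambda$ on the selected half of $U$, and by maximality so is $\check P$. By (3.1),

$$|\check P(x_0)-\hat P(x_0)|\le20\kappa^2\psi. \tag{5.6}$$

It follows that (b) holds whenever

$$|\hat P-P_0|_U\le12\kappa^2\psi\quad\text{and}\quad|\hat g-P_0|_{U\setminus H}\le12\kappa^2\psi.$$

In particular, (b) holds if both $\hat P_\pm$ are within $12\kappa^2\psi$ of $P_0$ on $U$. We distinguish three cases.

*Case 1: $\tilde t\notin(a_{-1},a_1)$.* Then $\hat g$ uses one branch on both central blocks. One of these blocks lies in $H$, so this branch is within $4\kappa\psi$ of $P_0$ on $U$. If $\hat t$ and $\tilde t$ determine the same side, this branch is $\hat P$, and $\hat g=\hat P$ on $U\setminus H$. Otherwise (5.5) applies. Either way (b) holds.

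*Case 2: $\tilde t\in(a_{-1},a_1)$ and $\tau\notin(a_{-2},a_2)$.* Then $g=P_0$ on $[a_{-2},a_2)$. The blocks $[a_{-2},a_{-1})$ and $[a_1,a_2)$ show that both $\hat P_\pm$ are within $4\kappa\psi$ of $P_0$. So (b) holds.

*Case 3: $\tilde t\in(a_{-1},a_1)$ and $\tau\in(a_{-2},a_2)$.* The two outer blocks give the first part of (5.3). On $J=I(\tau,\tilde t)$, by (5.4),

$$\|\hat Q\|_J\le\|\hat g_\tau-g\|_J+\|g-\hat g\|_J\le4\kappa\lambda+4\lambda.$$

Thus $\tau\in T$. If $\hat t\notin U$, then (5.5) applies and (b) holds. If $\hat t\in U$, then

$$\|Q\|_{I(\tau,\hat t)}\le\|\hat Q\|_{I(\tau,\hat t)}+8\kappa\lambda\le24\kappa\lambda,$$

so $\hat t\in Z$. Finally (5.6) gives $D\le q+C\psi$. □

Let $\mathscr B$ be the event that $\mathscr A$ and (c) hold. We have shown that

$$D\le C\psi+q\mathbf 1_{\mathscr B}\ \text{ on }\mathscr A,\qquad \mathscr R(x_0)\le C\psi+q\,\mathbf P(\mathscr B)^{1/p}+2f_0/n. \tag{5.7}$$

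On $\mathscr B$, (5.2) and (5.3) give

$$|\hat Q^{(j)}-Q^{(j)}|_U\le C_*\psi h^{-j},\qquad j\ge0. \tag{5.8}$$

Fix a nonrandom $\bar\psi\in[\psi,2\psi]$. By (5.8), on $\mathscr B$ the polynomial $\hat Q$ lies in the convex hull of the $2^m$ nonrandom polynomials

$$G_\nu(x)=Q(x)+C_*\bar\psi\sum_{j<m}\nu_j\Big(\frac{x-\tau}h\Big)^j,\qquad\nu\in\{-1,1\}^m.$$

They satisfy $|G_\nu-Q|_U\le C\psi$.

On $\mathscr B$, the interval $I=I(\tau,\hat t)$ is the disjoint union of $I(\tau,x_0)$ and $I(x_0,\hat t)$. Put $w_i=3/4$ on the first part and $w_i=1/4$ on the second. Put $s=1$ if $\tau\le x_0$, and $s=-1$ otherwise.

PROPOSITION 5.2. *Let $q\ge C_0\psi$ with $C_0$ large enough. The following hold on $\mathscr B$.*

(i) *If $Q^{(j)}(\tau)=0$ for all $j<k$, then $\hat k(\hat t)\ge\hat k(\tau)\ge k$.*

(ii) *If $\hat k(\hat t)\ge1$, then $|Q(\hat t)|<q/3$.*

(iii) *If $\hat k(\hat t)=\hat k(\tau)$, then for some $\nu$,*

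$$-s\sum_IG_\nu(X_i)\xi_i\ge\sum_I\big\{w_i\hat Q(X_i)^2-5\kappa\psi|\hat Q(X_i)|\big\}. \tag{5.9}$$

PROOF. (i) By (5.8), the left side of (2.1) at $t=\tau$ is at most $C\psi$ for $j<k$. On the other hand $|\hat Q(x_0)|\ge q-8\kappa\psi$. Thus $\hat k(\tau)\ge k$. Since $\tau\in T$, we have $\hat k(\hat t)\ge\hat k(\tau)$.

(ii) The point $\hat t$ lies in $U$. By (2.1) with $j=0$, $|Q(\hat t)|\le q/4+10\kappa\psi<q/3$.

(iii) Here $\tau$ takes part in the minimization of (2.2). On $I$ write $Y_i-\hat g_\tau(X_i)=\xi_i+e_i$, where $|e_i|\le5\kappa\psi$. Since $\hat g_\tau-\hat g_{\hat t}=s\hat Q$ on $I$,

$$0\ge\tfrac12\{\Gamma(\hat t)-\Gamma(\tau)\}=\sum_I\big\{w_i\hat Q(X_i)^2+s\hat Q(X_i)(\xi_i+e_i)\big\}.$$

The sum $-s\sum_I\hat Q(X_i)\xi_i$ is linear in $\hat Q$, so it is at most its value at some $G_\nu$. □

### 5.2. Proof of Theorems 3.1, 3.2 and 3.4

On $\mathscr B$, the point $x_0$ lies between $\tau$ and $\hat t\in Z$. So $\mathscr B$ is empty if $x_0\notin Z$, and (5.7) proves Theorem 3.1 for regular windows.

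For Theorem 3.2 we may assume $q\ge C_0\psi$, by (5.7). Parts (i) and (ii) of Proposition 5.2 then show that $\mathscr B$ is empty.

Under the conditions of Theorem 3.4, $\mathscr B$ is empty for the same reasons, and alternative (b) is excluded. Hence (a) holds on $\mathscr A$.

It remains to treat a boundary window on which a polynomial $P$ fits $f$. Suppose $U$ contains all design points to the left of $x_0$; the other case is symmetric. On $\mathscr A$, (5.4) holds with $g=P$, and (5.5) holds for the three right blocks.

If $\tilde t\ge a_1$, then $|\hat P_--P|_U\le4\kappa\psi$. Either $\hat P=\hat P_-$ or (5.5) applies.

If $\tilde t<a_1$, then $|\hat P_+-P|_U\le4\kappa\psi$, and so $\|\hat Q\|_{I(-\infty,\tilde t)}\le4\kappa\lambda+4\lambda$. Thus $-\infty\in T$, which forces $\hat t=\pm\infty$. Either $\hat P=\hat P_+$ or (5.5) applies.

In all cases $|\hat P-P|_U\le12\kappa^2\psi$. If the right side is selected, (5.6) holds. If the left side is selected, $\hat P$ is accepted on a window containing all design points on that side, so $\check P=\hat P$. Hence $D\le C\psi$ on $\mathscr A$. □

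### 5.3. Proof of Theorem 3.3

Take $\bar\psi=\psi$. We may assume $q\ge C_0\psi$. Put $\varepsilon=C'\psi/q$. Choose $C'$ so that, on $\mathscr B$, each of $|\hat Q-Q|$, $|G_\nu-Q|$ and $5\kappa\psi$ is at most $\varepsilon q/3\le\varepsilon|Q|$ on $Z$. We may also assume $\varepsilon\le1/40$, since otherwise $q\le C\psi$.

On $\mathscr B$, Proposition 5.2(ii) gives $\hat k(\hat t)=0$. Hence $\hat k(\tau)=0$, and (5.9) holds. Since $I\subseteq Z$, its right side is at least $\sum_I(w_i-4\varepsilon)Q(X_i)^2$.

Put $\theta=(1/2-8\varepsilon)/(1+\varepsilon)^2$ and $c_i=-s\theta G_\nu(X_i)$. Then

$$\sum_I\Big(c_i\xi_i-\frac{c_i^2}2\Big)\ge\theta\sum_I\Big\{w_i-4\varepsilon-\frac{\theta(1+\varepsilon)^2}2\Big\}Q(X_i)^2=\theta\sum_I\Big(w_i-\frac14\Big)Q(X_i)^2=\frac{\theta\sigma^2\mathscr E}2.$$

Enumerate the design points starting from $\tau$ in the direction of $H$. Those in $I$ form an initial segment. By (5.1) and a union bound over $\nu$,

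$$\mathbf P(\mathscr B)\le2^me^{-\theta\mathscr E/2}\le2^me^{-(1/4-5\varepsilon)\mathscr E}.$$

If $\varepsilon\mathscr E\le1$, this is at most $Ce^{-\mathscr E/4}$. Otherwise

$$q\,\mathbf P(\mathscr B)^{1/p}\le Cqe^{-1/(8p\varepsilon)}\le Cq\varepsilon\le C\psi.$$

Now apply (5.7). □

### 5.4. Two lemmas on polynomials

LEMMA 5.1. *Let $X_i=i/n$, and let $J=[u,u+l)\subseteq[0,1]$ with $nl\ge m+1$. Then $\|P\|_J^2\ge c\,nl\,|P|_J^2$ for all polynomials $P$, where $c$ depends only on $m$.*

PROOF. We have $N_J\ge nl-1\ge m$, and so $r=\lfloor N_J/m\rfloor\ge nl/(4m)$. Split the first $rm$ design points of $J$ into $r$ progressions, each with $m$ points and step $r/n\ge l/(4m)$. By Lagrange's formula, each progression contains a point where $|P|\ge|P|_J/\{m(4m)^{m-1}\}$. Sum the squares. □

Together with (5.2) and Taylor's formula, this gives (3.1) for blocks of length $h/3$, with $\kappa=\kappa(m)$.

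The next lemma is a form of the classical two-point Hermite formula.

LEMMA 5.2. *Let $x$ lie between two distinct points $u$ and $t$, and let $k,l\ge1$. For every polynomial $F$,*

$$|F(x)|\le\sum_{j<k}\frac{|F^{(j)}(u)|}{j!}|x-u|^j+\sum_{j<l}\frac{|F^{(j)}(t)|}{j!}|x-t|^j+|t-u|^{k+l}|F^{(k+l)}|_{I(u,t)}.$$

PROOF. Rescale so that $u=0$ and $t=1$. Consider the Hermite interpolant with multiplicities $k$ and $l$. The coefficient of $F^{(j)}(0)$ in it is

$$\frac{x^j}{j!}(1-x)^l\sum_{i<k-j}\binom{l+i-1}ix^i.$$

The sum is a partial sum of the series for $(1-x)^{-l}$, so the coefficient lies in $[0,x^j/j!]$. The other endpoint is symmetric. The interpolation error is at most $\sup|F^{(k+l)}|/(k+l)!$. □

### 5.5. Proof of Theorem 4.1

Here $nh\le N_U\le3nh$, so we may take $\bar\psi=\lambda/\sqrt{nh}$. By (5.7), it suffices to work on $\mathscr B$ with $q\ge C_0\psi$, where $C_0$ may be enlarged. Put

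$$\delta=|\hat t-\tau|,\quad v=\|Q\|_I^2,\quad S=|Q|_I,\quad\hat S=|\hat Q|_I,\quad\hat q=|\hat Q(x_0)|.$$

Then $0<\delta\le2h$, $v\le(24\kappa\lambda)^2$ and $q\le S$. The ratios $\hat q/q$ and $\hat S/S$ lie in $[1/2,2]$. By Proposition 5.2(i), $\hat k(\hat t)\ge\hat k(\tau)\ge k$.

*Step 1: the gap at $x_0$.* Let $l\in\{k,k+1\}$ with $l\le\hat k(\hat t)$. Apply Lemma 5.2 to $\hat Q$ at $x_0$, with endpoints $\tau$ and $\hat t$. By (2.1) and (5.8),

$$\hat q\le\frac{k+l}{4m}\,\hat q+M_{k+l}\delta^{k+l}+C\psi.$$

Since $k+l\le2m$ and $C_0$ is large,

$$q\le CM_{k+l}\,\delta^{k+l}. \tag{5.10}$$

*Step 2: the gap on all of $I$.* Let $d=|x_0-\hat t|\le\delta$. Expand $\hat Q(x_0)$ around $\hat t$. Bound the terms of order less than $k$ by (2.1), and the others by (5.2) on $I$. This gives

$$\hat q\le\hat q/4+C\hat S(d/\delta)^k.$$

Hence $d>0$ and $(\delta/d)^k\le C\hat S/\hat q$. Using (2.1) again, we get for $j<k$

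$$|\hat Q^{(j)}(\hat t)|\,\delta^j/j!\le\hat q\,(\delta/d)^{k-1}\le C\hat q^{1/k}\hat S^{1-1/k}.$$

Also $|\hat Q^{(j)}(\tau)|\delta^j\le C\psi$ for $j<k$, by (5.8). Lemma 5.2 with $l=k$, applied at every point of $I$, yields

$$\hat S\le C\psi+C\hat q^{1/k}\hat S^{1-1/k}+M_{2k}\delta^{2k}.$$

One of the three terms is at least $\hat S/3$, so $\hat S\le C(\psi+\hat q+M_{2k}\delta^{2k})$. By (5.10) with $l=k$,

$$S\le CM_{2k}\,\delta^{2k}. \tag{5.11}$$

*Step 3: elimination of $\delta$.* For $j\in\{2k,2k+1\}$ and $0<y\le S$,

$$y\le CM_j\delta^j\quad\text{implies}\quad y\le C'\rho_j(v). \tag{5.12}$$

Indeed, this is immediate if $n\delta<m+1$. Otherwise Lemma 5.1 gives $\delta\le Cv/(ny^2)$, and so $y^{2j+1}\le CM_j(v/n)^j$.

By (5.2), $|b|\delta^k\le CS$. With (5.11) and (5.12) we obtain

$$b^2\le CS^2\delta^{-2k}\le CM_{2k}S\le CM_{2k}\rho_{2k}(\lambda^2).$$

Moreover $M_{2k}>0$, by (5.11). For large $C_1$ this contradicts the condition in (i). Under that condition, therefore, $D\le C\psi$ on $\mathscr A$. This proves (i).

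*Step 4: proof of* (ii). If $\hat k(\hat t)\ge k+1$, then (5.10) and (5.12) give $q\le C\rho_{2k+1}(\lambda^2)$. If $n\delta<m+1$, then $q\le CM_{2k}n^{-2k}$.

In the remaining case, $\hat k(\hat t)=\hat k(\tau)=k$ and $n\delta\ge m+1$. Then $N_I\le2n\delta$, and Lemma 5.1 gives $N_I\psi^2\le Cv/C_0^2$. For large $C_0$, each of $\|\hat Q-Q\|_I$, $\|G_\nu-Q\|_I$ and $5\kappa\psi\sqrt{N_I}$ is thus at most $\sqrt v/20$. Consequently $\|G_\nu\|_I^2\le2v$, and the right side of (5.9) is at least

$$\tfrac14(0.95)^2v-(0.05)(1.05)v\ge v/8.$$

It follows that $v\le\sigma^2\zeta$, where

$$\zeta=\frac{16}{\sigma^2}\max_\nu\max_{t\in[0,1]}\Big\{\Big|\sum_{I(\tau,t)}G_\nu(X_i)\xi_i\Big|-\frac1{32}\|G_\nu\|^2_{I(\tau,t)}\Big\}\ge0.$$

By (5.10) and (5.12), $q\le C\rho_{2k}(\sigma^2\zeta)$.

Collecting the cases, we have on $\mathscr A$

$$D\le C\{\psi+\rho_{2k}(\sigma^2\zeta)+\rho_{2k+1}(\lambda^2)\}. \tag{5.13}$$

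Apply (5.1) with $c_i=\pm G_\nu(X_i)/16$, in both directions from $\tau$. This gives

$$\mathbf P(\zeta>z)\le2^{m+2}e^{-z/256}, \tag{5.14}$$

and (ii) follows. For later use, note that $\zeta$ depends on $Q,\tau,h$ and the errors, but not on $x_0$. □

### 5.6. Proof of Theorem 4.2

*Upper bounds.* Take $h=c_0h_n$, with $c_0\le1/3$ so small that $L(2h)^\beta\le\lambda/\sqrt{3nh}$. For every $x_0\in[0,1]$, the window $U=[x_0-h,x_0+h]$ has $\psi\le Ch_n^\beta$.

If $U$ contains no knot, a Taylor polynomial fits $f$ on $U$. Then $D\le C\psi$ on $\mathscr A$, by (5.7) or by Section 5.2. This covers all windows not contained in $[0,1]$.

Otherwise $U$ contains exactly one knot $\tau$. The two one-sided Taylor polynomials of degree $r$ at $\tau$ form a broken polynomial that fits $f$ on $U$. Their difference $Q$ does not depend on $x_0$, vanishes to order $k$ at $\tau$, and has all $M_j\le C$.

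Since $(2k+1)/(4k+3)>2k/(4k+1)$, we have $\rho_{2k+1}(\lambda^2)\le Cn^{-2k/(4k+1)}$. Let $\zeta^*$ be the maximum of the variables $\zeta$ over the knots, with $\zeta^*=0$ if there are none. By (5.13), on $\mathscr A$,

$$|\hat f-f|_{[0,1]}\le Ch_n^\beta+C\{(1+\zeta^*)/n\}^{2k/(4k+1)}.$$

By (5.14) and a union bound, $\mathbf E(1+\zeta^*)^p\le C\log^p(2K)$. The event $\mathscr A^c$ contributes at most $2f_0/n$ to the risk. This proves the upper bound in (i).

Next, $M_{2k}\rho_{2k}(\lambda^2)\le Cb_n^2$. For large $A_1$, the condition of Theorem 4.1(i) therefore holds at every knot of every $f\in\mathscr F(A_1)$. Then $D\le C\psi$ on $\mathscr A$ for all $x_0$ simultaneously. This proves (ii).

*Lower bounds.* We use the usual reduction to independent tests. Let

$$f_\omega=f^*+\sum_{j\le J}\omega_j\varphi_j,\qquad\omega\in\{0,1\}^J,$$

where the $\varphi_j$ have disjoint supports, $|\varphi_j|_{[0,1]}=a$ and $\|\varphi_j\|^2_{[0,1]}\le\sigma^2z$. An estimate with uniform error below $a/2$ identifies $\omega$.

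Under the uniform prior, the coordinates of $\omega$ pose independent testing problems. Each has Bayes error at least $1-\Phi(\sqrt z/2)\ge ce^{-z/4}$, where $\Phi$ is the standard normal distribution function. Hence

$$\max_\omega\mathbf P_{f_\omega}\big(|\tilde f-f_\omega|_{[0,1]}\ge a/2\big)\ge1-(1-ce^{-z/4})^J. \tag{5.15}$$

For $z=\log2J$ the right side is bounded away from zero.

First take $f^*=0$ and $J=\lfloor1/h_n\rfloor$ rescaled copies of a smooth bump, of width $h_n$ and height $a=c_1h_n^\beta$. For small $c_1$, all $f_\omega$ belong to $\mathscr F$, and

$$\|\varphi_j\|^2_{[0,1]}\le2c_1^2\log n\le\sigma^2\log2J.$$

This gives the first term of $r_n$. If $\beta\le2k$, that term dominates the second.

Now let $\beta>2k$ and $1/n\le\delta\le h_n$. Put $J=K$, $s_j=j/(K+1)$ and $F(x)=c_1x^k(x-\delta)^k$. Define

$$f^*(x)=\sum_{j\le K}(-1)^jF(x-s_j)\mathbf 1(x\ge s_j+\delta),\qquad\varphi_j(x)=(-1)^jF(x-s_j)\mathbf 1(s_j\le x<s_j+\delta).$$

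The $j$th knot of $f_\omega$ is $s_j$ or $s_j+\delta$. The pieces have length at least $1/(K+1)-\delta\ge h_n$. Since $F$ vanishes to order $k$ at both $0$ and $\delta$, we have $f_\omega\in C^{k-1}$. Each jump of $f_\omega^{(k)}$ has size $k!\,c_1\delta^k$.

On each piece, $f_\omega$ is an alternating sum $\sum_{j\le l}(-1)^jF(x-s_j)$. Pairing consecutive terms bounds its $i$th derivative by

$$|F^{(i)}|_{[-1,1]}+\int_{-1}^1|F^{(i+1)}|\le Cc_1.$$

Since $r\ge2k$, the derivative $f_\omega^{(r)}$ is constant on each piece. Thus $f_\omega\in\mathscr F$ for small $c_1$. Also $a=c_1(\delta/2)^{2k}$, and for small $c_1$,

$$\|\varphi_j\|^2_{[0,1]}\le2n\delta a^2\le\sigma^2n\delta^{4k+1}.$$

Both choices of $\delta$ below lie in $[1/n,h_n]$ for large $n$. The choice $\delta^{4k+1}=n^{-1}\log2K$ in (5.15) gives the second term of $r_n$. This completes (i).

For (iii), take $\delta^{4k+1}=\alpha n^{-1}\log n$. Then $f_\omega\in\mathscr F(A_0)$ with $A_0=k!\,c_1\alpha^{k/(4k+1)}$. By (5.15), the risk is at least $cn^{-\alpha/(4p)}\delta^{2k}$. It remains to choose $\alpha,\gamma>0$ with

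$$\frac{\alpha}{4p}+\gamma<\frac\beta{2\beta+1}-\frac{2k}{4k+1}.\qquad\square$$

### 5.7. Proof of Theorem 4.3

Group the design points on each side of $x_0$ into consecutive batches of size $\lceil\sigma^2/b^2\rceil$. Put

$$\Delta=\lceil\sigma^2/b^2\rceil b^2/\sigma^2\in[1,1+B^2],\qquad\mathscr J=\{j:S\le j\Delta\le(1+\eta)S\}.$$

For $j\in\mathscr J$, let $\mathbf P_j^-$ and $\mathbf P_j^+$ correspond to knots on the left and on the right of $x_0$ with $\mathscr E_\tau=j\Delta$. Let $\mathbf P$ correspond to $\tau=x_0$. Then

$$e^{j\Delta/4}\,d\mathbf P_j^\pm/d\mathbf P=\exp(W_j^\pm),$$

where, under $\mathbf P$, $W^-$ and $W^+$ are independent random walks with $\mathscr N(-\Delta/4,\Delta)$ steps.

Let $G=\{|\tilde f(x_0)-b|<|b|/2\}$ and $V^\pm=\max_{j\in\mathscr J}W_j^\pm$. The error is at least $|b|/2$ on $G^c$ under $\mathbf P_j^-$, and on $G$ under $\mathbf P^+_j$. Moreover,

$$\sum_{j\in\mathscr J}e^{j\Delta/4}\{\mathbf P_j^-(G^c)+\mathbf P_j^+(G)\}\ge\mathbf Ee^{V^-\wedge V^+}=\int e^y\,\mathbf P(V^+>y)^2\,dy. \tag{5.16}$$

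Write $W=W^+$, extended to all $j\ge0$. Fix $y\in[S/4+\eta S/16,\ S/4+\eta S/8]$, and let $N$ be the first $j$ with $W_j>y$. The mean-one martingale $e^{W_j/2}$ defines a law $\mathbf P^*$ under which the steps are $\mathscr N(\Delta/4,\Delta)$.

By Kolmogorov's inequality,

$$\mathbf P^*\Big(\max_{j\Delta\le2S}|W_j-j\Delta/4|\ge\eta S/16\Big)\le\frac{512}{\eta^2S}\le\frac14$$

for large $S_0$. Outside this event, $W_j<y$ whenever $j\Delta<S$. Also $W_j>y$ for $j=\max\mathscr J$, provided that $S_0\ge4(1+B^2)/\eta$. Thus $\mathbf P^*(N\in\mathscr J)\ge3/4$.

A step $X$ has a log-concave density. Hence, for $u,z\ge0$,

$$\mathbf P^*(X>u+z\mid X>u)\le\mathbf P^*(X>z\mid X>0)\le2\mathbf P^*(X>z).$$

So there is $z=z(B)$ with $\mathbf P^*(W_N>y+z)\le1/4$. Changing the measure at time $N$, we get

$$\mathbf P(V^+>y)\ge\mathbf E^*\big[e^{-W_N/2}\mathbf 1(N\in\mathscr J)\big]\ge\tfrac12e^{-(y+z)/2}.$$

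The integral in (5.16) is therefore at least $\eta Se^{-z}/64$. The left side of (5.16) is a sum of at most $2(\eta S+1)\le4\eta S$ weighted error probabilities. So for some $j\in\mathscr J$, one of $\mathbf P_j^-(G^c)$ and $\mathbf P_j^+(G)$ is at least $e^{-z}e^{-j\Delta/4}/256$. The assertion follows. □

## REFERENCES

ARÀNDIGA, F., COHEN, A., DONAT, R. and DYN, N. (2005). Interpolation and approximation of piecewise smooth functions. *SIAM J. Numer. Anal.* **43** 41–57.

CHATTERJEE, S. (2024). Minmax trend filtering: generalizations of total variation denoising via a pointwise formula. arXiv:2410.03041.

CHATTERJEE, S., GOSWAMI, S. and MUKHERJEE, S. S. (2024). A new approach to locally adaptive polynomial regression. arXiv:2412.19802.

CHEN, Y. (2021). Jump or kink: on super-efficiency in segmented linear regression breakpoint estimation. *Biometrika* **108** 215–222.

FEDER, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. *Ann. Statist.* **3** 49–83.

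GOLDENSHLUGER, A. and NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

GOLDENSHLUGER, A., TSYBAKOV, A. and ZEEVI, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** 350–372.

HARTEN, A. (1989). ENO schemes with subcell resolution. *J. Comput. Phys.* **83** 148–184.

KOROSTELEV, A. (1987). On minimax estimation of a discontinuous signal. *Theory Probab. Appl.* **32** 727–730.

KOROSTELEV, A. (1997). Minimax large deviations risk in change-point problems. *Math. Methods Statist.* **6** 365–374.

LEPSKI, O., MAMMEN, E. and SPOKOINY, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

MÜLLER, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20** 737–761.

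NEMIROVSKI, A. (1985). On nonparametric estimation of smooth regression functions. *Sov. J. Comput. Syst. Sci.* **23** 1–11.

PUHALSKII, A. and SPOKOINY, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* **4** 203–272.

SHEN, Y., HAN, Q. and HAN, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

SPOKOINY, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26** 1356–1378.

VERZELEN, N., FROMONT, M., LERASLE, M. and REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.

YU, Y., CHATTERJEE, S. and XU, H. (2022). Localising change points in piecewise polynomials of general degrees. *Electron. J. Statist.* **16** 1855–1890.
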